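# Practical Privacy in Two Lemmas: A Short Proof of the SuLQ Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blum, Dwork, McSherry, and Nissim studied a database that answers $T$ adaptive sum queries with normal noise of variance $R$. Their main theorem says that if $R\ge 2T\log(1/\delta)/\epsilon^2$, then an adversary's log-odds for any predicate of a row rise by more than $\epsilon$ with probability at most $\delta$. Their proof reaches this conclusion with $\epsilon+T/2R$ in place of $\epsilon$.

We give a one-page proof of a stronger tail bound. It uses Bayes' rule, the fact that sums of independent normals are normal, and the inequality $1+u\le e^u$. The bound recovers the conclusion of the original proof with no restriction on the parameters, and it gives the printed statement, with its exact constant, for $\epsilon\le\log\log(1/\delta)$. Some such condition is necessary: for $\delta\le 1/e$, we show that the printed statement is false once $\epsilon\ge\log\log(1/\delta)+5$.

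## 1. INTRODUCTION

Imagine an adversary who knows every row of a database but one. She holds some beliefs about the missing row, possibly very wrong ones. She asks for $T$ sums over the rows, choosing each after seeing the earlier answers, and each answer is perturbed by normal noise of variance $R$. How much surer can she become that the row has a given property?

Blum, Dwork, McSherry, and Nissim [3] answered this question with the privacy theorem for their SuLQ (Sub-Linear Queries) framework. In the terminology recalled below, it reads as follows.

> **Printed statement** ([3], Theorem 1). If $\epsilon\le2\log(1/\delta)$ and $R\ge2T\log(1/\delta)/\epsilon^2$, then $\mathcal A(R)$ is $(\epsilon,\delta,T)$-private.

The difficulty is that three distributions are involved. The adversary compares two mixtures, one over the row values that have the property and one over those that do not. Her answers come from a third distribution, that of the true row. The proof in [3] follows the mixture weights from query to query, bounds a moment generating function by applying Jensen's inequality to each mixture, multiplies these bounds, and applies Markov's inequality.

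We look instead at the *set* $B$ of transcripts on which privacy is violated. Bayes' rule shows that some row value $x$ makes $B$ at least $e^\epsilon$ times as likely as some row value $y$ does. If the true row makes $B$ likelier still, it can serve as $x$. Thus both mixtures and the third distribution are gone before we have used any property of the noise. What remains is a comparison of two fixed row values, which we settle by computing a first moment.

The printed statement needs a correction. As its authors note, their argument ends at the threshold $\epsilon+T/2R$, and they suggest adjusting the constant. For large $\epsilon$ an adjustment is unavoidable, because the statement is false (Section 3.1.3). We prove the inequality that [3] derives, and a corrected privacy theorem, for all parameters. We also prove the printed statement itself on a range that, for $\delta\le1/e$, extends to within an additive 5 of the values of $\epsilon$ at which it fails.

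### 1.1 Additional Related Work

The analysis in [3] descends from the martingale arguments of Dinur and Nissim [5] and Dwork and Nissim [8]. Most later work is phrased in terms of differential privacy [7].

The shortest modern route we know is that of Bun and Steinke [4], who build on Dwork and Rothblum [9]. One computes the Rényi divergence between normals, proves that it composes adaptively, passes to mixtures by quasi-convexity, and applies Markov's inequality. As it stands, this route assumes that the true row is drawn from the adversary's beliefs conditioned on the property, so an arbitrary true row needs a further argument. Its tail bound also misses the printed constant. Our proof needs none of these four steps.

Bayesian interpretations of differential privacy were developed by Kasiviswanathan and Smith [11] and by Kifer et al. [13]; see [12, 16] for recent bounds on beliefs about membership. Integrating a likelihood-ratio inequality over the set where it holds is a standard device, used for example in [11]. Our Lemma 4 borrows it.

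Our Lemma 5 is a guarantee of the kind that [13] calls probabilistically-bounded differential privacy. Its content is not new, since an exact version follows from the composition theorem of Dong, Roth, and Su [6]. We prove it directly, using two known ideas. One is to add independent noise to bring a normal variable up to a fixed variance, as in the simulation of Smith and Thakurta [15]. The other is to gain a factor in a tail bound by replacing the exponential with a truncated linear function, as in the work of Bentkus [2] and, with truncated powers, Pinelis [14]. The failure of classical Gaussian noise calibrations at large $\epsilon$ is also known for differential privacy [1, 17].

What we have not seen elsewhere is the substitution of the true row in Lemma 4, the resulting short proof, and the location of the threshold for the printed constant.

### 1.2 Paper Outline

Section 2 recalls the privacy definition. Section 3 states our bound, derives the privacy guarantees from it, and gives the counterexample. Section 4 proves the bound and can be read directly after the statement of Theorem 1.

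## 2. DEFINITIONS

We use the model of [3]. A database has rows $d_1,\dots,d_n$ from an arbitrary domain $D$. The adversary's *a priori* beliefs are a product distribution on $D^n$. The actual rows are fixed, and need not even lie in the support of these beliefs. All queries and strategies are assumed measurable, and logarithms are natural.

Given an index $i$ and a predicate $f:D\to\{0,1\}$, let $p_0\in(0,1)$ be the prior belief that $f(d_i)=1$. Let $p_T$ be the posterior belief, given the interaction and all rows other than $i$. With $\mathrm{conf}(p)=\log(p/(1-p))$, the gain in confidence is
$$\Delta=\mathrm{conf}(p_T)-\mathrm{conf}(p_0).$$

**DEFINITION 1** ([3]). *A mechanism is $(\epsilon,\delta,T)$-private if $\Pr[\Delta>\epsilon]\le\delta$ for all databases, product beliefs, indices, predicates, and adaptive adversaries asking at most $T$ queries. The randomness is that of the mechanism and of the adversary's coins.*

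Throughout, $\epsilon>0$, $0<\delta<1$, and $L=\log(1/\delta)$. We write $\varphi(u)=e^{-u^2/2}/\sqrt{2\pi}$ for the standard normal density, and $u_+=\max(u,0)$.

## 3. PRIVACY OF SULQ DATABASES

The mechanism of [3] is the following.

> **SuLQ Algorithm $\mathcal A(R)$**
>
> Given $g:D\to[0,1]$ and $S\subseteq[n]$, answer with $\sum_{k\in S}g(d_k)$ plus fresh normal noise of mean zero and variance $R$.

**THEOREM 1.** *Let $\mu=\sqrt{T/R}$ and $h=\epsilon/\mu-\mu/2$, and suppose $h>0$. For all databases, product beliefs, indices, predicates, and adversaries asking at most $T$ queries of $\mathcal A(R)$,*
$$\Pr[\Delta>\epsilon]\ \le\ \min\left\{e^{-h^2/2},\ \frac{e\,\varphi(h)}{h}\right\}.$$

The proof is in Section 4. The privacy guarantees follow by substitution.

**COROLLARY 2.**

*(a) If $R\ge2TL/\epsilon^2$, then $\Pr[\Delta>\epsilon+T/2R]\le\delta$.*

*(b) If $R\ge2TL/\epsilon^2+T/\epsilon$, then $\mathcal A(R)$ is $(\epsilon,\delta,T)$-private.*

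*(c) Suppose that $\epsilon\le\log L$, or that $\epsilon\le1$ and $\delta\le1/10$. If $R\ge2TL/\epsilon^2$, then $\mathcal A(R)$ is $(\epsilon,\delta,T)$-private.*

PROOF. For (a), apply Theorem 1 at the threshold $\epsilon+\mu^2/2$, for which $h=\epsilon/\mu\ge\sqrt{2L}$.

For the other parts, note that $h^2\ge\epsilon^2R/T-\epsilon$, and that $h>0$ whenever $R\ge T/\epsilon$. In (b) this gives $h\ge\sqrt{2L}$, so $e^{-h^2/2}\le\delta$.

In (c), either hypothesis implies $\epsilon\le L/2$ and $e^\epsilon\le1.2L$. Hence $R\ge T/\epsilon$ and $h^2\ge2L-\epsilon\ge3L/2$, so
$$\frac{e\,\varphi(h)}h\ \le\ \delta\sqrt{\frac{e^{2+\epsilon}}{3\pi L}}\ \le\ \delta\sqrt{\frac{1.2\,e^2}{3\pi}}\ <\ \delta.\qquad\square$$

### 3.1 Some Remarks on Theorem 1

#### 3.1.1 Is Anything Lost?

No. Part (a) is the final inequality of Section 5.3 of [3], without the hypothesis $\epsilon\le2L$. That hypothesis came from an application of Jensen's inequality that we do not make.

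Part (b) makes the suggested adjustment explicit: multiply the printed variance by $1+\epsilon/2L$. This factor is at most 2 throughout the printed range. Part (b) also shows that $R\ge2T/\epsilon$ suffices when $\epsilon>2L$, an extension stated without proof in [3].

Part (c) needs no adjustment at all. For example, it covers every $\epsilon\le3$ when $\delta\le10^{-9}$.

#### 3.1.2 The Bound is Nearly Tight.

Take a single row with $D=\{0,1\}$, true value 1, and uniform beliefs. Let the predicate and all $T$ queries be the identity. The answers $a_j$ are independent $N(1,R)$ variables, and Bayes' rule gives
$$\Delta=\sum_j\frac{2a_j-1}{2R}\ \sim\ N(\mu^2/2,\ \mu^2).$$
Thus, for $h>0$,
$$\Pr[\Delta>\epsilon]=\int_h^\infty\varphi(u)\,du\ \ge\ \frac{\varphi(h)}{h+1/h},\tag{1}$$
where the last step is Gordon's lower bound on the normal tail [10]. Theorem 1 is therefore optimal to within a factor $e(1+1/h^2)$.

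#### 3.1.3 When is the Printed Statement False?

In the same example take $\epsilon=16$, $\delta=e^{-8}$, and $R=T/16$. These satisfy the printed hypotheses. But $h=2$, so privacy is violated with probability above $0.022$, while $\delta<0.0004$.

Other readings of the definition do not help. Drawing the row from the adversary's beliefs at worst halves this probability. With logarithms to base 2, the same $\epsilon$ and $R$ give a counterexample for $\delta=2^{-8}<0.004$.

In fact, failure begins soon after the range of Corollary 2(c) ends.

**PROPOSITION 3.** *If $\delta\le1/e$ and $\log L+5\le\epsilon\le2L$, then $\mathcal A(2TL/\epsilon^2)$ is not $(\epsilon,\delta,T)$-private.*

PROOF. Here $h=\sqrt{2L}\,(1-\epsilon/4L)$, so the probability in (1) increases with $\epsilon$. It suffices to treat $\epsilon=\log L+5$.

The conditions $L\ge1$ and $\log L+5\le2L$ force $L>3$. Hence $1<h\le\sqrt{2L}$, which gives $h+1/h\le\frac76\sqrt{2L}$. Also $\epsilon^2/L=(\log L+5)^2/L$ decreases in $L$ and is below 16 at $L=3$. Therefore
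$$\frac{h^2}2=L-\frac\epsilon2+\frac{\epsilon^2}{16L}\ \le\ L-\frac{\log L}2-\frac32 .$$
By (1), $\Pr[\Delta>\epsilon]\ge\dfrac{3e^{3/2}}{7\sqrt\pi}\,\delta>\delta$. $\square$

Apart from the cases in Corollary 2(c), we do not decide whether the printed constant is valid when $\log L<\epsilon<\log L+5$ or when $\delta>1/e$. Parts (a) and (b) hold there as everywhere.

## 4. PROOF OF PRIVACY THEOREM

Fix the database, the beliefs, $i$, and $f$. Fix the adversary's coins as well, since we can average over them afterwards. Queries of the zero function change no beliefs, so we may assume there are exactly $T$ queries.

The posterior is conditioned on the other rows, so we subtract their contribution from each answer. A query that omits row $i$ becomes the zero function. If row $i$ has value $x$, the answers are then
$$a_j=g_j(x)+\sqrt R\,z_j\qquad(j=1,\dots,T),$$
where the $z_j$ are independent standard normals and $g_j:D\to[0,1]$ is determined by $a_1,\dots,a_{j-1}$. The transcript $\mathbf a=(a_1,\dots,a_T)$ has a distribution $P_x$ with density
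$$q_x(\mathbf a)=(2\pi R)^{-T/2}\exp\Big(-\sum_j\frac{(a_j-g_j(x))^2}{2R}\Big).$$
Let $B$ be the set of transcripts for which $\Delta>\epsilon$. We must bound $P_{d_i}(B)$.

### 4.1 From Beliefs to Two Rows

**LEMMA 4.** *There are $x,y\in D$ with $P_x(B)\ge P_{d_i}(B)$ and $P_x(B)\ge e^\epsilon P_y(B)$.*

PROOF. Let $\pi_1$ and $\pi_0$ be the prior beliefs about row $i$, conditioned on $f=1$ and on $f=0$. By independence, seeing the other rows does not change them. Bayes' rule gives
$$e^{\Delta}=\frac{\int q_x(\mathbf a)\,d\pi_1(x)}{\int q_y(\mathbf a)\,d\pi_0(y)} .$$
On $B$, the numerator exceeds $e^\epsilon$ times the denominator. Integrating over $\mathbf a\in B$,
$$\int P_x(B)\,d\pi_1(x)\ \ge\ e^\epsilon\int P_y(B)\,d\pi_0(y).$$
Choose $x$ with $P_x(B)$ at least its $\pi_1$-average, and $y$ with $P_y(B)$ at most its $\pi_0$-average. If $P_{d_i}(B)>P_x(B)$, replace $x$ by $d_i$. $\square$

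### 4.2 From Two Rows to One Normal Variable

**LEMMA 5.** *If $P_x(B)\ge e^\epsilon P_y(B)$, then $P_x(B)\le\min\{e^{-h^2/2},\ e\,\varphi(h)/h\}$.*

PROOF. Draw $\mathbf a$ from $P_x$, and put $c_j=g_j(x)-g_j(y)\in[-1,1]$. Expanding the squares,
$$\ell:=\log\frac{q_x(\mathbf a)}{q_y(\mathbf a)}=\sum_j\Big(\frac{c_jz_j}{\sqrt R}+\frac{c_j^2}{2R}\Big)\ \le\ \frac\mu{\sqrt T}\sum_jc_jz_j+\frac{\mu^2}2.\tag{2}$$
Take fresh independent standard normals $w_1,\dots,w_T$, and set
$$Z=\frac1{\sqrt T}\sum_j\Big(c_jz_j+\sqrt{1-c_j^2}\;w_j\Big).$$
Given all $z_k$ and $w_k$ with $k<j$, the number $c_j$ is fixed and the $j$th summand is standard normal. So the summands are independent standard normals, and $Z$ is standard normal too.

The $w_j$ have mean zero and are independent of $\mathbf a$, so they contribute nothing to $E[\mathbf 1_BZ]$. Using the hypothesis, then $1-e^{-u}\le u$, and then (2) with $\epsilon=\mu h+\mu^2/2$, we get
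$$0\ \le\ P_x(B)-e^\epsilon P_y(B)=E\big[\mathbf 1_B(1-e^{\epsilon-\ell})\big]\ \le\ E\big[\mathbf 1_B(\ell-\epsilon)\big]\ \le\ \mu\,E\big[\mathbf 1_B(Z-h)\big].$$

In words, a standard normal averages at least $h$ on $B$, and this forces $B$ to be rare. Since $h>0$, substituting $Z=h+u$ gives
$$
\begin{aligned}
P_x(B)\ &\le\ E\big[\mathbf 1_B\,(1+h(Z-h))\big]\ \le\ E\big[(1+h(Z-h))_+\big]\\
&=\ \varphi(h)\int_{-\infty}^\infty\Big[(1+hu)_+\,e^{-hu}\Big]\,\Big[e^{-u^2/2}\Big]\,du .
\end{aligned}
$$
Both bracketed factors in the integral lie in $[0,1]$. Dropping the first bounds the integral by $\sqrt{2\pi}$. Dropping the second bounds it by $\frac1h\int_0^\infty ve^{1-v}\,dv=e/h$. $\square$

Applying Lemma 5 to the pair from Lemma 4 bounds $P_x(B)$, and hence $P_{d_i}(B)$. This proves Theorem 1. $\square$
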